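# Minimally Informed Linear Classifiers: which models can be trained with unlabelled data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection vector of Linear Discriminant Analysis (LDA) can be computed from unlabelled data and one ground-truth statistic. In this paper, we determine which other linear classifiers with a convex loss have this property, and how much information they need. We show that finitely many continuous statistics of the two classes can replace the labels if and only if the two class losses differ by a polynomial. This rules out the support vector machine. If the polynomial has degree $k$ and the class fraction is known, exactly $\binom{D+k}{k}-1$ statistics of one class are needed in dimension $D$. We then classify the losses for each of the three priors known to suffice for LDA: (1) one class average suffices precisely for the Poisson loss and a family of power losses, (2) the direction between the class averages suffices only for LDA, and (3) the class covariances suffice only for class-weighted LDA.

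## I. Introduction

Fisher's Linear Discriminant Analysis (LDA) [1], logistic regression and the support vector machine (SVM) all find a projection vector by minimising a convex loss over labelled data. Labels are often expensive, and they become outdated when the data drift. Heintz, Francart and Bertrand [2] showed that LDA can do without them. Their minimally informed LDA (MILDA) recovers the projection vector from unlabelled data, for arbitrary class distributions, given any one of the following:

- the **average of one class**;
- the **difference between the class averages**, up to a scaling;
- the **two class covariances**, up to a common scaling, and the class fraction.

This raises a question: *is LDA special, or can every linear classifier be minimally informed by suitably chosen statistics?* For example, a long list of moments and quantiles of each class might conceivably determine the SVM, once all the unlabelled data are available.

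Several sufficient conditions are known. When the two class losses differ by a linear function, as in logistic regression, the labels enter the risk only through first moments and the class fraction [3], [4]. Polynomial losses likewise reduce to higher moments [5]. In the limit of infinite class imbalance, logistic regression and related methods depend on the rare class only through its average [6], [7]. A linearly separable class can be recovered from its average by linear programming [8]. Finally, general margin losses can be estimated without labels if the scores within each class are assumed Gaussian and the class fractions are known and unequal [9].

The closest of these works is that of Patrini et al. [4], who also note that the hinge loss does not admit their factorisation. However, their notion of sufficiency concerns the entire risk function. MILDA recovers only the direction of the minimiser, and one class average does not determine the least-squares risk. A converse to MILDA must therefore exclude every way of finding that direction, from statistics that may be nonlinear.

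In this paper, we prove such a converse. We characterise the classifiers that can be minimally informed, count the statistics they need, and give the complete list of classifiers for each prior above. In particular, no classifier in our setting needs fewer statistics of one class than MILDA does, and LDA is the only one for which two of the three priors each suffice. We are not aware of earlier versions of these necessity results.

Section II sets up the framework and proves three lemmas. Section III determines the amount of information required, and Section IV treats the three priors. Section V gives examples, and Section VI concludes. Bold letters denote vectors, and integrals without a measure are Lebesgue integrals.

## II. Minimally informed linear classifiers

We first define what it means for prior knowledge to replace the labels. We then develop the tools for showing that it cannot.

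### A. Linear classifiers and class statistics

Let $D\ge2$. A *problem* consists of two compactly supported class distributions $P_\pm$ on $\mathbb R^D$ and a class fraction $q\in(0,1)$. A finite labelled dataset is a special case. Put $\nu_+=qP_+$ and $\nu_-=(1-q)P_-$. Unlabelled data reveal at most $P=\nu_++\nu_-$. We write $\boldsymbol\mu_\pm,\Sigma_\pm$ for the class averages and covariances, $\bar{\boldsymbol\mu},\bar\Sigma$ for those of $P$, and $\boldsymbol\mu_\Delta=\boldsymbol\mu_+-\boldsymbol\mu_-$.

A linear classifier has the score $s=b+\mathbf w^\top\mathbf x=\boldsymbol\theta^\top\tilde{\mathbf x}$, with $\boldsymbol\theta=(b,\mathbf w)$ and $\tilde{\mathbf x}=(1,\mathbf x)$. Given convex losses $\ell_\pm:\mathbb R\to\mathbb R$, it minimises

$$R(\boldsymbol\theta)=\int\ell_+(s)\,d\nu_++\int\ell_-(s)\,d\nu_-=\int\ell_-(s)\,dP-\int H(s)\,d\nu_+,\tag{1}$$

where $H\triangleq\ell_--\ell_+$. We also write $g\triangleq\ell_-'$ and $h\triangleq H'$. Derivatives are distributional, so $\ell_\pm'$ are monotone functions and $\ell_\pm''$ are non-negative measures. The losses $(1\mp s)^2$ give $\mathbf w\propto\bar\Sigma^{-1}\boldsymbol\mu_\Delta$, the LDA vector computed in [2].

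Throughout, we make three non-degeneracy assumptions:

1. Neither loss is affine.
2. $\ell_+'<0<\ell_-'$ on some open interval.
3. The measure $\ell_+''+\ell_-''$ is not concentrated at one point.

A problem is *regular* if (1) has a unique minimiser and this minimiser has $\mathbf w\ne\mathbf 0$. A prior *informs* the classifier if any two regular problems with the same $P$ and the same prior have proportional vectors $\mathbf w$. If this fails, no algorithm can always find the projection, even from unlimited unlabelled data.

A *class statistic of size $m$* is a vector $\phi(\nu_+)\in\mathbb R^m$ or $\phi(\nu_-)\in\mathbb R^m$. We require only a weak form of continuity. Let $p$ be a smooth density that is positive exactly on an open ball $B$, and let $f_1,\dots,f_n\in C_c^\infty(B)$. Then $\phi(p+\sum_it_if_i)$ must be continuous for $\mathbf t$ near $\mathbf 0$. Moments, quantiles and the class fraction all qualify.

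Both restrictions in this definition are needed. Without continuity, one real number could encode a whole distribution. A statistic of both classes jointly could be $\mathbf w$ itself.

### B. Preliminaries to the lower bounds

Let $B$ be an open ball centred at the origin, and call the elements of $C_c^\infty(B)$ *test functions*. We often use the fact that a test function can have arbitrarily prescribed integrals against finitely many functions that are linearly independent on $B$.

Suppose that $\nu_\pm$ have densities $p_\pm\in C^\infty(\mathbb R^D)$ that are positive exactly on $B$, and put $p=p_++p_-$. Taking $s$ as an integration variable shows that $R$ is infinitely differentiable wherever $\mathbf w\neq\mathbf 0$, with

$$\nabla R=\int\big(g(s)p-h(s)p_+\big)\tilde{\mathbf x},\tag{2}$$

$$A\triangleq\nabla^2R=\sum_\pm\int\ell_\pm''(s)\,p_\pm\,\tilde{\mathbf x}\tilde{\mathbf x}^\top=\int\big(g'(s)p-h'(s)p_+\big)\tilde{\mathbf x}\tilde{\mathbf x}^\top.\tag{3}$$

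Here a measure in $s$ is applied after integrating over the level sets of $s$.

We call such a problem *smooth on $B$* if $R$ has a stationary point with $\mathbf w\ne\mathbf 0$ and $A\succ0$. It is then regular. By the implicit function theorem, it stays smooth when small multiples of finitely many test functions are added to the densities, preserving the total mass. Its minimiser depends smoothly on their coefficients. Unless $\boldsymbol\theta$ is used as a variable, $\boldsymbol\theta$, $s$ and $A$ refer to this minimiser.

Call a bounded open interval $I$ *large* if the three assumptions already hold on $I$, and neither $\ell_\pm'$ is the reciprocal of an affine function on $I$. Every sufficiently long interval centred at zero is large. Indeed, a locally bounded reciprocal of an affine function on $\mathbb R$ must be constant.

**Lemma II.1.** *Let $I$ be large.*

*(i) There is a problem, smooth on some ball $B$, for which $p$ is even and $\bar I\subset s(B)$.*

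*(ii) Take any smooth problem with $I\subset s(B)$, any $\mathbf t\in\mathbb R^{D+1}$ and either class. There is a test function $f$ with $\int f=0$ such that adding $\epsilon f$ to that class moves the minimiser by $\epsilon\mathbf t+o(\epsilon)$.*

*Proof.* (i) Choose a continuity point $b$ of both derivatives with $\ell_+'(b)<0<\ell_-'(b)$. Then $q_0=g(b)/h(b)\in(0,1)$. Fix $\mathbf w\ne\mathbf 0$ and a ball with $\bar I\subset s(B)$. Let $\chi$ be an even smooth probability density that is positive exactly on $B$, and let $\chi_r(\mathbf x)=r^{-D}\chi(\mathbf x/r)$. For an affine function $a$, set

$$p=(1-r^2)\chi_r+r^2\chi,\qquad p_+=q_0p+a(\mathbf x/r)\chi_r,\qquad p_-=p-p_+.$$

By (2), stationarity at $(b,\mathbf w)$ is the following linear system for $a$:

$$\int h(s)\,a(\mathbf x/r)\,(1,\mathbf x/r)\,\chi_r=\int\big(g(s)-q_0h(s)\big)(1,\mathbf x/r)\,p.$$

As $r\to0$, its matrix tends to the invertible matrix $h(b)\int\tilde{\mathbf x}\tilde{\mathbf x}^\top\chi$, and its right-hand side tends to zero. Hence $a\to0$, and both densities are positive on $B$ for small $r$.

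If $\mathbf t^\top A\mathbf t=0$, then (3) and assumption 3 force $\mathbf t^\top\tilde{\mathbf x}$ to vanish on two distinct parallel hyperplanes. Thus $\mathbf t=\mathbf 0$, and $A\succ0$.

(ii) Let $\ell$ be the loss of the chosen class. Suppose that $\ell'(s)a(\mathbf x)=C$ almost everywhere on $B$, with $a$ affine. If $C\ne0$, then $a$ depends only on $s$, which contradicts the largeness of $I$. If $C=0$, then $a=0$, since $\ell'$ does not vanish identically on $I$. The constant function and the entries of $\ell'(s)\tilde{\mathbf x}$ are therefore linearly independent. Choose $f$ with $\int f=0$ and $\int\ell'(s)\tilde{\mathbf x}f=-A\mathbf t$. ∎

A test function $\delta$ defines a *relabelling* $(p_++\epsilon\delta,\ p_--\epsilon\delta)$, which leaves $P$ unchanged. By (2), the derivative of the minimiser at $\epsilon=0$ is

$$\dot{\boldsymbol\theta}=A^{-1}\int h(s)\,\tilde{\mathbf x}\,\delta.\tag{4}$$

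Let $\mathbf e=(1,\mathbf 0)$ and $T=\operatorname{span}(\boldsymbol\theta,\mathbf e)$. This plane consists of the classifiers with scores $\alpha s+\beta$. We call $\delta$ *neutral* for the problem if $\dot{\boldsymbol\theta}\in T$, that is, if it does not rotate $\mathbf w$ to first order.

The next lemma shows that a small informing prior forces many problems to share a neutral relabelling. It uses the Borsuk–Ulam theorem: a continuous odd map from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d'}$ has a zero if $d>d'$.

**Lemma II.2.** *Suppose that class statistics $\phi_+(\nu_+)$ and $\phi_-(\nu_-)$, of sizes $m_+$ and $m_-$, together inform the classifier. Let $\mathcal F$ be a family of problems, smooth on the same ball, with at most $n$ distinct densities $p_+$ and, unless $m_-=0$, at most $n$ distinct densities $p_-$.*

*Then every finite-dimensional space $V$ of test functions with $\dim V>n(m_++m_-)$ contains a non-zero $\delta$ that is neutral for all of $\mathcal F$. If all elements of $V$ have integral zero, the prior may also include $q$.*

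*Proof.* For $\delta$ on the unit sphere of $V$, list the differences

$$\phi_+(p_++\epsilon\delta)-\phi_+(p_+-\epsilon\delta),\qquad\phi_-(p_--\epsilon\delta)-\phi_-(p_-+\epsilon\delta)$$

over the densities in $\mathcal F$. For small $\epsilon$, this is a continuous odd map with at most $n(m_++m_-)$ components. It therefore has a zero $\delta_\epsilon$. Along some sequence $\epsilon\to0$, these zeros converge to a unit vector $\delta$.

Fix any problem in $\mathcal F$. For small $\epsilon$, its relabellings by $\pm\epsilon\delta_\epsilon$ are regular and have the same $P$ and the same prior. Their projection vectors $\mathbf w\pm\epsilon\dot{\mathbf w}+o(\epsilon)$ are thus proportional, where $\dot{\mathbf w}$ is given by (4) for $\delta$. Hence $\dot{\mathbf w}$ is a multiple of $\mathbf w$. ∎

We also need to modify the negative class without changing the distribution of its scores. Use coordinates $(s,\mathbf z)$, where $\mathbf z$ is the component of $\mathbf x$ orthogonal to $\mathbf w$. Given $f_1\in C_c^\infty(s(B))$, put

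$$f=\epsilon f_1(s)f_2(\mathbf z),\qquad\text{with }\int f_2=0\text{ and }\int\mathbf zf_2\ne\mathbf 0.\tag{5}$$

We take $f_2$ smooth and supported so close to $\mathbf 0$ that $f$ is a test function. Adding $f$ to $p_-$ leaves the risk on $T$ unchanged. At the point of $T$ with score $\alpha s+\beta$, $\alpha\neq0$, it changes the gradient by a non-zero vector times $\int g(\alpha s+\beta)f_1(s)\,ds$.

**Lemma II.3.** *Let $\delta$ be neutral for every problem that is smooth on $B$ and has a given density $p_+$. Take one such problem, with $I\subset s(B)$ for a large $I$. Then there are $\alpha,\beta,\kappa$ such that*

$$(\alpha s+\beta)\,g'=\kappa g\quad\text{on }s(B),\tag{6}$$

$$\int h(s)\,\tilde{\mathbf x}\,\delta=\int\big(\kappa h(s)-(\alpha s+\beta)h'(s)\big)\,\tilde{\mathbf x}\,p_+.\tag{7}$$

*Moreover, the triples that satisfy (6) on $I$ form a space of dimension at most one.*

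*Proof.* Write $\dot{\boldsymbol\theta}=\alpha\boldsymbol\theta+\beta\mathbf e$. Add (5) to $p_-$, with $\epsilon$ small and $\int gf_1=0$. The minimiser does not change, while the Hessian becomes $A+E$, with $E=\int g'(s)\tilde{\mathbf x}\tilde{\mathbf x}^\top f$. Since $\delta$ is still neutral, there is a $\mathbf t\in T$ with

$$A\dot{\boldsymbol\theta}=(A+E)\mathbf t.$$

The bilinear form $E$ vanishes on $T\times T$, because $\int f_2=0$. Hence

$$(\dot{\boldsymbol\theta}-\mathbf t)^\top A(\dot{\boldsymbol\theta}-\mathbf t)=(\dot{\boldsymbol\theta}-\mathbf t)^\top E\mathbf t=0.$$

It follows that $\mathbf t=\dot{\boldsymbol\theta}$ and $E\dot{\boldsymbol\theta}=\mathbf 0$. The $\mathbf z$-components of the last equation give $\int(\alpha s+\beta)g'f_1=0$. This holds whenever $\int gf_1=0$, which proves (6).

By (3) and (6),

$$A\dot{\boldsymbol\theta}=\kappa\int g(s)\tilde{\mathbf x}p-\int(\alpha s+\beta)h'(s)\tilde{\mathbf x}p_+.$$

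Stationarity in (2) replaces the first integral by $\int h(s)\tilde{\mathbf x}p_+$. Together with (4), this proves (7).

Finally, suppose that the solution space on $I$ has dimension at least two. It contains a non-zero triple with $\alpha=0$, so $g$ is a non-constant exponential on $I$. It also contains a non-zero triple with $\kappa=0$. This is impossible, since $g'$ then vanishes nowhere. ∎

## III. The amount of prior knowledge

We first decide when any finite amount of prior knowledge suffices. We then find the exact amount when only one class is described.

### A. Statistics of both classes are known

**Theorem III.1.** *A classifier can be informed by finitely many statistics of the two classes if and only if $H$ is a polynomial.*

*Proof.* If $H$ has degree $k$, then (1) is determined by $P$ and the moments of $\nu_+$ up to order $k$.

Now suppose that $H$ is not a polynomial, but that statistics of sizes $m_\pm$ inform the classifier. Fix $n>m_++m_-$ and a large interval $I$ on which $H$ is not a polynomial. We will combine $n$ positive classes with $n$ negative classes, and show that the resulting $n^2$ problems impose independent conditions on a neutral relabelling.

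Start from Lemma II.1(i) and choose a non-zero $\mathbf v\perp\mathbf w$. Let $f_\pm$ be given by Lemma II.1(ii) for $\mathbf t=(0,\mathbf v)$. The problems

$$(p_++i\epsilon f_+,\ \ p_-+jn\epsilon f_-),\qquad1\le i,j\le n,$$

have projection vectors $\mathbf w+\epsilon(i+jn)\mathbf v+o(\epsilon)$. For small $\epsilon$, they are smooth on $B$, their score ranges contain $I$, and no two of their projection vectors are proportional. Index them by $l=1,\dots,n^2$.

For each $l$, choose a non-zero $\mathbf t_l\perp T_l$ and define

$$a_l(\mathbf x)=\mathbf t_l^\top A_l^{-1}\tilde{\mathbf x},\qquad F_l=a_l\,h(s_l).$$

By (4), a relabelling that is neutral for problem $l$ satisfies $\int F_l\delta=0$. Furthermore, $A_l^{-1}\mathbf t_l\notin T_l$, because $\mathbf t_l^\top A_l^{-1}\mathbf t_l>0$. Thus $a_l$ is not a function of $s_l$ alone.

We claim that the $F_l$ are linearly independent on $B$. Suppose that $\sum_lc_lF_l=0$ with, say, $c_1\ne0$. Choose $\mathbf v_1\perp\mathbf w_1$ with $\partial_{\mathbf v_1}a_1=1$. For $l\ge2$, choose $\mathbf v_l\perp\mathbf w_l$ with $\mathbf v_l^\top\mathbf w_1=1$. Then $\partial_{\mathbf v_1}F_1=h(s_1)$ and $\partial_{\mathbf v_l}^2F_l=0$. Applying $\partial_{\mathbf v_1}\prod_{l\ge2}\partial_{\mathbf v_l}^2$ to the relation gives

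$$c_1\,h^{(2n^2-2)}(s_1)=0\quad\text{on }B.$$

Hence $H$ is a polynomial on $I$. This contradiction proves the claim.

There is therefore a space $V$ of test functions, of dimension $n^2$, on which $\delta\mapsto(\int F_l\delta)_l$ is injective. No non-zero element of $V$ is neutral for all $n^2$ problems. Since $n^2>n(m_++m_-)$, this contradicts Lemma II.2. ∎

The comparison of $n^2$ conditions with $2n$ summaries follows a counting idea from communication complexity [10]. Eliminating ridge functions by directional derivatives is classical [11].

The theorem also holds with a penalty $\lambda\|\mathbf w\|^2$, as is customary for the SVM. Dilating the data makes the penalty arbitrarily small, so Lemma II.1(i) and the implicit function theorem still supply a smooth problem. In Lemma II.1(ii), Lemma II.2 and the proof above, the penalty merely adds a constant matrix to $A$.

### B. Statistics of a single class are known

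Let $H$ be a polynomial of degree $k$. Assumption 2 gives $k\ge1$. Although a direction has only $D-1$ degrees of freedom, none of the moments in (1) can be saved when $q$ is known.

**Theorem III.2.** *The smallest size of a statistic of $\nu_+$ that, together with $q$, informs the classifier is exactly*

$$M=\binom{D+k}{k}-1.$$

*Proof.* The $M$ moments of $P_+$ of orders $1,\dots,k$ suffice by (1).

Suppose that a smaller statistic suffices, and take $I$, $B$ and $p_\pm$ from Lemma II.1(i). Choose an $M$-dimensional space $V$ of test functions with integral zero, on which the moments of orders $1,\dots,k$ are jointly injective. Apply Lemma II.2 with $n=1$ and $m_-=0$. It gives a non-zero $\delta\in V$ that is neutral for every problem that is smooth on $B$ and has the positive density $p_+$.

By Lemma II.1(ii) and the inverse function theorem, the minimisers of these problems fill an open set $U$ around the original one. Shrink $U$ so that all its score ranges contain $I$. The triples of Lemma II.3 are then multiples of one fixed triple $(\alpha_0,\beta_0,\kappa_0)$. Define the polynomials

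$$\Phi(\boldsymbol\theta)=\int H(s)\,\delta,\qquad\Psi(\boldsymbol\theta)=\int G(s)\,p_+,\qquad\text{with }G'=\kappa_0h-(\alpha_0s+\beta_0)h'.$$

Equation (7) says that $\nabla\Phi$ is a multiple of $\nabla\Psi$ at every point of $U$.

The leading homogeneous part of $\Phi$ is $\Phi_k\propto\int s^k\delta$. It is non-zero, because its coefficients are non-zero multiples of the moments of $\delta$ up to order $k$. Hence $\Psi$ is not constant, and $G$ has some degree $j\ge1$. The leading part of $\Psi$ is $\Psi_j\propto\int s^jp_+$. Since $\int\delta=0$ and $\int p_+=q$,

$$\Phi_k(\mathbf e)=0,\qquad\Psi_j(\mathbf e)\ne0.\tag{8}$$

The polynomial identity $\nabla\Phi\nabla\Psi^\top=\nabla\Psi\nabla\Phi^\top$ holds on $U$, and therefore everywhere. Its terms of highest degree give the same identity for $\Phi_k$ and $\Psi_j$. Multiplying by $\boldsymbol\theta$ and using Euler's identity for homogeneous functions, we obtain

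$$j\,\Psi_j\nabla\Phi_k=k\,\Phi_k\nabla\Psi_j.$$

Thus $(\Phi_k)^j/(\Psi_j)^k$ is constant near $\mathbf e$, and by (8) the constant is zero. This makes $\Phi_k$ the zero polynomial, a contradiction. ∎

## IV. The three MILDA priors

We now determine all classifiers that are informed by each prior of [2]. We identify pairs of losses that differ by an invertible affine change of the score, a common positive factor or additive constants. These operations do not affect the projection.

### A. One class average is known

Theorem III.2 shows that at least $D$ statistics of one class are always needed. The next theorem describes when $D$ are enough without knowledge of $q$.

**Theorem IV.1.** *The following are equivalent:*

*(a) Some statistic of $\nu_+$ of size $D$ informs the classifier.*

*(b) The class average $\boldsymbol\mu_+$ informs the classifier.*

*(c) The losses are $\ell_-(s)=\psi(s)$ and $\ell_+(s)=\psi(s)-s$, where either $\psi(s)=e^s$ or*

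$$\psi(s)=\frac{\max(s,0)^{1+\gamma}+c\max(-s,0)^{1+\gamma}}{1+\gamma},\qquad\gamma>0,\ c\ge0.\tag{9}$$

*In that case, the projection vector is obtained, up to a scaling, by minimising the label-free convex objective*

$$J(\boldsymbol\theta)=\int\psi(s)\,dP-s(\boldsymbol\mu_+).\tag{10}$$

*Proof.* Under (c), the risk is $R=\int\psi(s)\,dP-q\,s(\boldsymbol\mu_+)$. For the power losses (9),

$$R(q^{1/\gamma}\boldsymbol\theta)=q^{1+1/\gamma}J(\boldsymbol\theta).$$

For $\psi(s)=e^s$, we have $R(\boldsymbol\theta+\mathbf e\ln q)=qJ(\boldsymbol\theta)-q\ln q$. This proves (b) and the last assertion. Clearly, (b) implies (a).

Assume (a). Theorems III.1 and III.2 show that $H$ has degree one, so we may take $h=1$. For a large $I$, take the problem of Lemma II.1(i). Choose a space $V$ of dimension $D+1$ on which $\delta\mapsto\int\tilde{\mathbf x}\delta$ is injective. Lemmas II.2 and II.3 give a non-zero $\delta\in V$ for which (7) reads

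$$\int\tilde{\mathbf x}\,\delta=\kappa\int\tilde{\mathbf x}\,p_+.$$

Hence $\kappa\ne0$, and we can normalise (6) to $\kappa=1$. This normalised solution is unique on $I$, so it does not change when $I$ grows. We conclude that

$$(\alpha s+\beta)\,g'=g\quad\text{on }\mathbb R.\tag{11}$$

If $\alpha=0$, then $g$ is an exponential. Otherwise, $g=C_\pm|s-s_0|^{1/\alpha}$ on the two sides of $s_0=-\beta/\alpha$, and local boundedness forces $\gamma=1/\alpha>0$. In both cases $g$ is non-decreasing and somewhere positive. A substitution $\ell_\pm(s)\to\ell_\pm(\rho s+\sigma)/\rho$ with $\rho>0$ preserves $h=1$ and gives (c). ∎

LDA is the case $\gamma=c=1$, and $\psi(s)=e^s$ is Poisson regression on labels in $\{0,1\}$. The objectives (10) are familiar in other roles. The exponential one gives Owen's limiting equation [6], and those with $c=0$ are dual to Cressie–Read divergence minimisation [12]. The new statement is that the list is complete, whichever $D$ statistics are used.

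### B. The direction between the class averages is known

**Theorem IV.2.** *The span of $\boldsymbol\mu_\Delta$ informs the classifier if and only if both losses are quadratic with the same curvature, that is, if and only if the classifier is LDA.*

*Proof.* Such losses give $\mathbf w\propto\bar\Sigma^{-1}\boldsymbol\mu_\Delta$, which is the case treated in [2].

Conversely, both $\boldsymbol\mu_+-\bar{\boldsymbol\mu}$ and $\boldsymbol\mu_--\bar{\boldsymbol\mu}$ have the same span as $\boldsymbol\mu_\Delta$. Each class average therefore informs the classifier. With $h=1$, we obtain (11). Exchanging the classes and the sign of the score also gives $(\alpha_1s+\beta_1)g'=g-1$.

Subtracting the two equations yields $u(s)g'=1$ for an affine $u$. Since $g'$ is a locally finite measure, $u$ has no root. Hence $g'$ is constant. ∎

### C. The class covariances are known

**Theorem IV.3.** *The covariances $\Sigma_\pm$, up to a common scaling, together with $q$, inform the classifier if and only if both losses are quadratic.*

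*Proof.* In a regular problem, $P$ is not supported on a hyperplane, so $\bar\Sigma\succ0$. As in [2], write

$$\bar\Sigma=\hat\Sigma+q(1-q)\boldsymbol\mu_\Delta\boldsymbol\mu_\Delta^\top,\qquad\hat\Sigma=q\Sigma_++(1-q)\Sigma_-.\tag{12}$$

Testing on a vector orthogonal to $\boldsymbol\mu_\Delta$ shows that $t=1$ is the largest $t$ with $t\hat\Sigma\preceq\bar\Sigma$. The prior and $P$ thus determine the unknown scaling, and then $\boldsymbol\mu_\Delta$ up to its sign.

For $\ell_\pm=c_\pm(s-\tau_\pm)^2$, minimising (1) over $b$ leaves

$$\mathbf w^\top\big(c_+q\Sigma_++c_-(1-q)\Sigma_-\big)\mathbf w+C\big(\mathbf w^\top\boldsymbol\mu_\Delta-\tau_++\tau_-\big)^2,\tag{13}$$

where $C>0$ depends only on $q$ and $c_\pm$. Changing the sign of $\boldsymbol\mu_\Delta$ only changes the sign of $\mathbf w$. This proves sufficiency.

For necessity, take a large $I$ and any smooth problem with even $p$ and $\bar I\subset s(B)$. One exists by Lemma II.1(i). Its mirror image under $\mathbf x\mapsto-\mathbf x$ has the same $P$, $q$ and $\Sigma_\pm$. The minimiser of the mirror image is $(b,-\mathbf w)$, with score $2b-s$.

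Add the same small function (5) to the negative class of both problems, with $\int f_1=\int gf_1=0$. Then $\int\tilde{\mathbf x}f=\mathbf 0$, so the problems still have the same $P$, $q$ and $\Sigma_\pm$. The first problem keeps its minimiser. The minimiser of the second must therefore lie in $T$. As the risk on $T$ is unchanged, it is still $(b,-\mathbf w)$.

Stationarity now gives $\int g(2b-s)f_1(s)\,ds=0$. Since this holds whenever $\int f_1=\int gf_1=0$,

$$g(2b-s)=\lambda g(s)+\lambda_0\quad\text{on }s(B).$$

The reflection of the measure $g'$ about $b$ is thus a multiple of $g'$ on the interval $s(B)$, which is symmetric about $b$. Both measures have the same positive mass there, so they are equal.

Relabellings keep $p$ even. The entries of $h(s)\tilde{\mathbf x}$ are linearly independent on $B$, so by (4) small relabellings move the minimiser through a full neighbourhood. The symmetry therefore holds about every point near $b$. Composing two reflections shows that $g'$ is invariant on $I$ under all small translations, so it is constant on $I$. As $I$ is arbitrarily long, $\ell_-$ is quadratic. Exchanging the classes gives the same conclusion for $\ell_+$. ∎

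The only quadratic losses in Theorem IV.1 are those of LDA. Any two of the three lists therefore have exactly LDA in common.

## V. Examples

### A. Common classifiers

Table I applies the theorems to common losses. Logistic regression needs exactly one number more than LDA when $q$ is unknown. Any difference between its class weights makes every finite list of class statistics insufficient.

| Classifier | Losses $\ell_\pm(s)$ | $q$ known | $q$ unknown |
|---|---|---|---|
| LDA | $(1\mp s)^2$ | $D$ | $D$ |
| Power and Poisson | Theorem IV.1 | $D$ | $D$ |
| Logistic | $\ln(1+e^{\mp s})$ | $D$ | $D+1$ |
| Class-weighted LDA | $c_\pm(1\mp s)^2$ | $D(D+3)/2$ | $D(D+3)/2$ |
| Class-weighted logistic | $c_\pm\ln(1+e^{\mp s})$ | $\infty$ | $\infty$ |
| SVM | $\max(0,1\mp s)$ or its square | $\infty$ | $\infty$ |
| Boosting loss | $e^{\mp s}$ | $\infty$ | $\infty$ |

*Table I. The smallest informing statistic of one class, with $c_+\ne c_-$. The infinite entries remain infinite when statistics of both classes are allowed.*

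For class-weighted LDA with unknown $q$, the pair $(\boldsymbol\mu_+,q\Sigma_+)$ attains the bound. By (12) and (13), the projection vector minimises $\mathbf w^\top(c_-\bar\Sigma+(c_+-c_-)q\Sigma_+)\mathbf w$ subject to $\mathbf w^\top(\boldsymbol\mu_+-\bar{\boldsymbol\mu})=1$, up to a scaling.

### B. Example use case: separable classes

The other members of (9) can succeed where supervised LDA fails. For $c=0$ and small $\gamma$, they share the exact recovery property of the linear program in [8]. The last step of the proof is Chow's argument for threshold functions [13].

Consider $N$ samples with labels $y_i\in\{0,1\}$, of which $N_+$ are positive. Let $\boldsymbol\mu_+$ be the average of these positive samples. Minimise (10) with $c=0$, and declare sample $i$ positive if $\psi'(s_i)>\frac12\max_j\psi'(s_j)$. This rule is a threshold on the score and does not use $q$.

**Lemma V.1.** *Suppose that an affine function $u$ is positive on the positive samples and negative on the others, and put $u_i=u(\mathbf x_i)$. Then the number of misclassified samples is at most*

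$$2\gamma\ln(N_+)\,\frac{\sum_iy_iu_i}{\min_i|u_i|}.$$

*Proof.* We have $NJ=\sum_i(\psi(s_i)-y_is_i/q)$. Replace each negative sample's score by a slack variable $t_i\ge\max(s_i,0)$. The objective is then coercive in the slacks and the positive samples' scores, which range over a polyhedron. Hence a minimiser exists.

Put $\eta_i=q\psi'(s_i)$ and $r=1+1/\gamma$. Stationarity gives $\sum_i\eta_i\tilde{\mathbf x}_i=\sum_iy_i\tilde{\mathbf x}_i$. Multiplying by $\boldsymbol\theta$ and applying Hölder's inequality, we get

$$\sum_i\eta_i^r\le\sum_iy_i\eta_i^{r-1}\le N_+^{1/r}\Big(\sum_i\eta_i^r\Big)^{1-1/r}.$$

Thus $L=\max_i\eta_i\le N_+^{1/r}\le N_+^\gamma$. Since $0\le\eta_i/L\le1$,

$$\sum_i\Big|y_i-\frac{\eta_i}L\Big||u_i|=\sum_i\Big(y_i-\frac{\eta_i}L\Big)u_i=\Big(1-\frac1L\Big)\sum_iy_iu_i\le\gamma\ln(N_+)\sum_iy_iu_i.$$

Every misclassified sample contributes at least $\frac12\min_i|u_i|$ to the left-hand side. ∎

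For instance, let the positive samples be $(1,0)$, $(0,1)$ and $(6,2)$, and let the negative samples be their opposites. LDA gives $\mathbf w\propto(-1,27)$. The positive scores are $-1,27,48$ and the negative scores are $1,-27,-48$, so no threshold separates them. With $u=x_1+x_2$, Lemma V.1 shows that the label-free rule makes no errors for $\gamma\le0.04$.

## VI. Conclusion & Future Work

We have determined how far minimally informed training extends beyond LDA. Under three non-degeneracy assumptions, class statistics can replace the labels exactly when the two convex losses differ by a polynomial. The degree of this polynomial fixes the amount of information needed about one class. MILDA attains the smallest possible amount, together with the Poisson loss and the power losses. Its other two priors do not extend beyond quadratic losses.

Our lower bounds concern exact recovery for arbitrary class distributions. They do not exclude good approximations, or exact recovery within a parametric model. We have also not determined the exact number of statistics for a polynomial $H$ when these may be divided between both classes. That count and the extension to more than two classes remain open.
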